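\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Optimal Continuous Variable Hamiltonian Learning\\ via Superposed Displacements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bosonic Hamiltonian of fixed order $d$ can be learned to error $\epsilon$ in total evolution time $\mathcal O(1/\epsilon)$. For generic multi-mode Hamiltonians, this guarantee leaves open the dependence on the number of modes $N$ and on the photon budget $n$. We determine both, up to factors depending only on $d$, for all $n\ge N$. With $u=N/\sqrt n$, the coefficients of order $l$ take time $\Theta(u^l/\epsilon)$ if $l\le d/2$, and $\Theta(u^l/(\sqrt N\epsilon))$ if $l>d/2$. The upper bound comes from displacements applied in superposition, which write every coefficient onto its own qubit at the same time. The protocol uses finitely many uncontrolled evolutions and tolerates constant state preparation and measurement (SPAM) errors on every qubit. The lower bound covers arbitrary adaptive protocols. We also show that time reversal saves a factor $\Theta(\sqrt N)$ for $l\le d/2$ and only a constant for $l>d/2$, and we extend the results to first-quantized coefficients.
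\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\caption{The learning problem and the resources that are counted.}
\label{tab:terms}
\begin{tabular}{ll}
\toprule
\textbf{Learning concept} & \textbf{Meaning in this paper}\\
\midrule
Model class & All $N$-mode Hamiltonians of order at most $d$ with bounded coefficients\\
Query & Evolution of a probe, possibly entangled with a memory\\
Loss & Root-mean-square error (RMSE) of each coefficient\\
Cost & Total evolution time $T$ at photon budget $n$\\
Experimental design & Random displacements with prescribed moments\\
Estimator & Robust phase estimation (RPE), one qubit per coefficient\\
\bottomrule
\end{tabular}
\end{table}

Optical, microwave and mechanical devices are modeled by continuous-variable (CV) Hamiltonians, that is, by polynomials in creation and annihilation operators. Calibrating such a device means estimating the coefficients of the polynomial from its dynamics. When any group of modes may interact, an order-$d$ model on $N$ modes has about $N^d$ coefficients. Brighter probes are more sensitive to them, so evolution time is a meaningful cost only when the photon number is constrained as well.

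Huang, Zhang and Luo \cite{HZL} introduced the Displacement-Random Unitary Transformation (D-RUT) for this model class. Their main theorem has three parts: total evolution time $\mathcal O(1/\epsilon)$, a hierarchical recovery scheme with a better error bound than that of \cite{Mobus}, and stability under SPAM errors, modeled as errors in the displacements. D-RUT measures the coherent-state energy $C(\beta)=\bra\beta\hat H\ket\beta$ at one displacement $\beta$ at a time and then interpolates. An all-to-all model has $\Theta(N^d)$ clusters of modes. Visiting them in turn costs order $N^d/\epsilon$ with displacements of constant size, and order $N^d/(n^{d/2}\epsilon)$ for the top coefficients if all $n$ photons are spent on each cluster. The theorem does not say how much of this is necessary.

We find the optimal cost for every order of coefficient. At one photon per mode, for example, the whole Hamiltonian takes time $\Theta(N^{(d-1)/2}/\epsilon)$. Table~\ref{tab:terms} summarizes the setting. Our contributions are the following.

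\begin{itemize}
\item \textbf{Optimal scaling in modes, photons and precision:} We give a protocol and a matching lower bound, with no logarithmic gap and no assumption on the interaction graph.
\item \textbf{A threshold at half the order:} Coefficients of order $l\le d/2$ are harder to learn by a factor $\sqrt N$, because unknown terms of order up to $2l$ mask them. Time reversal removes this penalty, and above the threshold there is none.
\item \textbf{Finite steps and robustness:} We bound the discretization error for every self-adjoint realization of $\hat H$, without any assumption on the growth of the photon number. Constant errors in preparing and reading each ancilla qubit leave no error floor.
\end{itemize}

\section{Related Work}

Heisenberg-limited learning of many-body Hamiltonians was first achieved for qubits \cite{HTFS}. For bosons, Li et al.\ \cite{Li} treat Bose--Hubbard models on graphs of bounded degree, and tolerate constant SPAM error. M\"obus et al.\ \cite{Mobus} treat arbitrary fixed order in time $\mathcal O(\epsilon^{-1}\log N)$, provided that each term overlaps a bounded number of others. They use engineered dissipation and controlled displacements. From \cite{Mobus,HZL} we take the response $C(\beta)$ and the use of radial interpolation to separate orders. The decoupling into small clusters used in these works is unavailable when all modes interact.

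Sharper dependence on system size is known in finite dimension. He et al.\ \cite{He} obtain nearly optimal bounds for unstructured Hamiltonians at high precision. For $s$-sparse $k$-local qubit Hamiltonians and $\ell_2$ error, Shin and Tong \cite{ST} prove bounds $\widetilde{\mathcal O}(s/\epsilon)$ and $\Omega(s^{1-1/(2k)}/\epsilon)$. Their lower bound exploits the small norm of a Hamiltonian with random coefficients, as does our bound for protocols with time reversal. Allen et al.\ \cite{Allen} show that time reversal helps in Hamiltonian property testing. Wang et al.\ \cite{Wang} determine the joint dependence on modes and photons for finding one marked mode, under a time-averaged photon constraint similar to ours.

Several of our tools are borrowed. Querying a polynomial in superposition, so that the phase is a linear form in its coefficients, is the idea of quantum polynomial interpolation \cite{CCH}; see also \cite{Jordan}. Those results count queries to a classical function and involve no photon budget or restriction to forward time. The random steps are analyzed in the manner of \cite{Campbell}, and RPE is from \cite{KLY}, in the form used in \cite{Li}. Our probes are built from a Cornish--Fisher transformation \cite{CF}, controlled by a graph bound in the style of \cite{MS}. The lower bounds follow the Fourier and entropic approaches to the Heisenberg limit \cite{Gorecki,HW}.

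\section{Preliminary}

Fix $d\ge2$. Constants $c,c_0,c_1,\dots$, and those implicit in $\lesssim$, $\asymp$, $\mathcal O$, $\Omega$ and $\Theta$, are positive and depend only on $d$. The model class consists of the Hamiltonians
\begin{equation}\label{eq:H}
\hat H=\sum_{\substack{\mathbf p,\mathbf q\in\mathbb N_0^N\\ 1\le|\mathbf p|+|\mathbf q|\le d}} g_{\mathbf p,\mathbf q}\,(\hat b^\dagger)^{\mathbf p}\hat b^{\mathbf q},
\qquad g_{\mathbf q,\mathbf p}=g_{\mathbf p,\mathbf q}^*,\quad |g_{\mathbf p,\mathbf q}|\le1 .
\end{equation}
This is the class of \cite{HZL}, with the unit of time fixed. The \emph{order} of $g_{\mathbf p,\mathbf q}$ is $|\mathbf p|+|\mathbf q|$. The dynamics may be generated by any self-adjoint operator that agrees with \eqref{eq:H} on Schwartz functions. We write $\hat n=\sum_\zeta\hat b_\zeta^\dagger\hat b_\zeta$, $\hat x_\zeta=(\hat b_\zeta+\hat b_\zeta^\dagger)/\sqrt2$ and $\hat p_\zeta=i(\hat b_\zeta^\dagger-\hat b_\zeta)/\sqrt2$.

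Let $\ket\beta=\hat D(\beta)\ket{\mathrm{vac}}$ be a coherent state, and identify $\beta\in\mathbb C^N$ with $\xi=(\operatorname{Re}\beta,\operatorname{Im}\beta)\in\R^m$, where $m=2N$. Then
\begin{equation}\label{eq:C}
C(\beta)=\bra\beta\hat H\ket\beta=\sum g_{\mathbf p,\mathbf q}(\beta^*)^{\mathbf p}\beta^{\mathbf q}=\sum_{1\le|\alpha|\le d}h_\alpha\xi^\alpha,\qquad h_\alpha\in\R .
\end{equation}
The change of coordinates from $g$ to $h$ preserves the degree in each mode. It is therefore block diagonal, with blocks taken from a finite list of invertible matrices that depends only on $d$. Hence $|h_\alpha|\lesssim1$, and it is enough to learn the $h_\alpha$ of each order.

A \emph{protocol} acts on the modes and on an arbitrary separable ancilla space. It alternates known unitaries with finitely many queries $\exp(-i\hat\tau_j\otimes\hat H)$ and ends with a measurement. Each duration $\hat\tau_j$ is a self-adjoint operator on the ancilla. This includes ordinary evolution, controlled evolution and, by deferring measurements, adaptively chosen durations. The protocol is \emph{forward} if every $\hat\tau_j\ge0$. It has \emph{time} $T$ and \emph{photon budget} $n$ if, for every $\hat H$ in the class,
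\begin{equation}\label{eq:budget}
\sum_j\langle|\hat\tau_j|\rangle\le T,\qquad \sum_j\langle|\hat\tau_j|\otimes\hat n^{d}\rangle\le T\,n^{d}.
\end{equation}
Each expectation is taken just before the corresponding query. We constrain the $d$-th moment of $\hat n$ because it controls $\langle\hat H^2\rangle$. For $d>2$, the mean does not even control $\langle\hat H\rangle$.

\section{Main Results}

Define
\begin{equation}\label{eq:W}
u=\frac N{\sqrt n},\qquad
W_l=\begin{cases}u^l,& 1\le l\le d/2,\\[2pt] u^l/\sqrt N,& d/2<l\le d.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
For each $d\ge2$ there is $\epsilon_d\in(0,1]$ with the following property. Let $n\ge N\ge1$, $1\le l\le d$ and $0<\epsilon\le\epsilon_d$. Consider the task of estimating each order-$l$ coefficient of an unknown Hamiltonian \eqref{eq:H} with RMSE at most $\epsilon$, at photon budget $n$.
\begin{enumerate}
\item \textbf{Heisenberg-Limited Scaling:} A forward protocol solves the task in time $\mathcal O(W_l/\epsilon)$, using $\operatorname{poly}(N,n,1/\epsilon)$ uncontrolled evolutions $e^{-i\hat H\tau}$.
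\item \textbf{Optimality:} Every forward protocol needs time $\Omega(W_l/\epsilon)$.
\item \textbf{Time Reversal:} If negative durations are allowed, the optimal time is $\Theta(u^l/(\sqrt N\epsilon))$ for every $l$.
\item \textbf{Robustness:} The protocol of part 1 keeps its guarantee if each ancilla qubit is prepared with error at most $1/25$ and read with error at most $1/25$. Displacement errors of norm at most $\eta\le1$ add $\mathcal O(W_lN^dn^{d/2}\eta)$ to the RMSE.
\end{enumerate}
In particular, the optimal forward time for learning all coefficients is
\begin{equation}\label{eq:total}
T=\Theta\!\left(\frac1\epsilon\Big[u+u^{\lfloor d/2\rfloor}+\frac{u^d}{\sqrt N}\Big]\right).
\end{equation}
\end{theorem}

Equation~\eqref{eq:total} follows from parts 1 and 2, since the bracket is comparable to both $\max_lW_l$ and $\sum_lW_l$. The error models of part 4 are specified in Appendix~\ref{app:spam}.

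The protocol assigns one qubit to each real coefficient $h_\alpha$ of order $l$. When the qubits encode a sign vector $s$, the modes receive a random displacement whose mean energy is a constant plus $\rho\sum_\alpha s_\alpha h_\alpha$. Qubit $\alpha$ then precesses at frequency $2\rho h_\alpha$, and all qubits do so together. The main work is to make $\rho$ as large as $1/W_l$. Without time reversal, energies can only be averaged with nonnegative weights, so this is a moment problem for probability measures. Its positivity constraints cause the threshold at $l=d/2$.

The same costs hold in first quantization. As in \cite{HZL}, put $\{\hat x^j\hat p^k\}_S=\frac12(\hat x^j\hat p^k+\hat p^k\hat x^j)$. For $\alpha=(\mathbf j,\mathbf k)\in\mathbb N_0^m$, let $\hat O_\alpha=\prod_\zeta\{\hat x_\zeta^{j_\zeta}\hat p_\zeta^{k_\zeta}\}_S$, in the units of a known reference frame.

\begin{theorem}\label{thm:first}
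For each $d\ge2$ there is $n_d\ge1$ such that, for $n\ge n_dN$, all conclusions of Theorem~\ref{thm:main} hold for the class $\hat H=\sum_{1\le|\alpha|\le d}G_\alpha\hat O_\alpha$ with $G_\alpha\in[-1,1]$, where the coefficients to be learned are the $G_\alpha$.
\end{theorem}

Table~\ref{tab:compare} compares these results with earlier bosonic protocols. The first two rows concern smaller model classes, to which our lower bounds do not apply. Our shorter evolution time also has a price in hardware: we use $\mathcal O(N^l)$ ancilla qubits and displacements controlled on all of them, while D-RUT uses one ancilla qubit.

\begin{table}[h]
\centering\small
\caption{Heisenberg-limited protocols for bosonic Hamiltonians.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Work} & \textbf{Model class} & \textbf{Total evolution time}\\
\midrule
\cite{Li} & Bose--Hubbard, bounded degree & $\mathcal O(1/\epsilon)$\\
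\cite{Mobus} & Order $d$, low intersection & $\mathcal O(\epsilon^{-1}\log N)$\\
\cite{HZL} & Order $d$, generic & $\mathcal O(1/\epsilon)$, dependence on $N,n$ not given\\
This paper & Order $d$, generic & Eq.~\eqref{eq:total}, optimal in $N$, $n$ and $\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Learning Multi-Mode Hamiltonians via Superposed Displacements}
\label{sec:protocol}

This section proves the upper bounds of Theorem~\ref{thm:main} from three statements, whose proofs are in Appendices~\ref{app:design} and~\ref{app:error}. Fix $l$ and let $\mathcal I=\{\alpha\in\mathbb N_0^m:|\alpha|=l\}$.

\subsection{The Probe Design}

\begin{proposition}\label{prop:design}
Let $c_0$ be any constant. There are $\rho\asymp1/W_l$, numbers $\mu_\alpha$, a set $\mathcal S\subseteq\{\pm1\}^{\mathcal I}$ containing all but a fraction $10^{-4}$ of the sign vectors, and random vectors $\xi_s\in\R^m$ for $s\in\mathcal S$, such that
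\begin{equation}\label{eq:design}
\E\,\xi_s^\alpha=\begin{cases}\mu_\alpha+\rho s_\alpha,&|\alpha|=l,\\ \mu_\alpha,&|\alpha|\le d,\ |\alpha|\neq l,\end{cases}
\qquad\qquad \E|\xi_s|^{2d}\le(c_0n)^d .
\end{equation}
All $\xi_s$ are functions of one random seed, whose law does not depend on $s$.

If $\E\,\xi_s^\alpha$ is replaced by $\E[\chi\,\xi_s^\alpha]$, for a suitable sign $\chi=\pm1$ determined by the seed, the same holds with $\rho\asymp\sqrt N/u^l$.
\end{proposition}

Put $\xi_s=0$ for $s\notin\mathcal S$, and let $\beta_s\in\mathbb C^N$ correspond to $\xi_s$. In the forward protocol, put $\chi=1$. By \eqref{eq:C},
\begin{equation}\label{eq:Es}
E_s:=\E[\chi\,C(\beta_s)]=E_0+\rho\sum_{\alpha\in\mathcal I}s_\alpha h_\alpha\qquad(s\in\mathcal S),
\end{equation}
where $E_0=\sum_\alpha\mu_\alpha h_\alpha$ does not depend on $s$. Coefficients of the other orders contribute only a global phase.

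\subsection{Measurement via Parallel Phase Estimation}

Label the computational basis of the qubits by their Pauli-$Z$ eigenvalues $z\in\{\pm1\}^{\mathcal I}$. Algorithm~\ref{alg} describes one experiment. Its random mask makes $s$ uniformly distributed whatever the state of the qubits. Its vacuum reset takes the place of the random phase rotation in D-RUT.

\begin{algorithm}[h]
\caption{One experiment of duration $\kappa$ for the order-$l$ coefficients.}
\label{alg}
\begin{algorithmic}
\STATE \textbf{State Preparation:} Put each qubit $\alpha\in\mathcal I$ in $\ket+$ and the modes in the vacuum.
\STATE Draw a uniform mask $\sigma\in\{\pm1\}^{\mathcal I}$, and write $\sigma z$ for the entrywise product.
\FOR{$j=1$ to $L$}
\STATE Draw a fresh seed, and apply $\hat U=\sum_z\ket z\bra z\otimes\hat D(\beta_{\sigma z})$.
\STATE \textbf{Evolution:} Apply $e^{-i\chi\hat H\kappa/L}$ to the modes.
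\STATE Apply $\hat U^\dagger$, and reset the modes to the vacuum.
\ENDFOR
\STATE \textbf{Measurement:} Measure $X_\alpha$ for every $\alpha$, or measure $\sigma_\alpha Y_\alpha$ for every $\alpha$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
There is a known $V\lesssim N^dn^{d/2}$ with the following property. Let $L\ge10^4\kappa^2V^2$, and let the qubits start in any state independent of the mask and seeds. Averaged over $\sigma$, the trace distance between their state after the loop and the state produced by $\bigotimes_\alpha e^{-i\kappa\rho\sigma_\alpha h_\alpha Z_\alpha}$ is at most $0.03$.
\end{lemma}

The outcomes on qubit $\alpha$ therefore have means within $0.06$ of $\cos(2\rho h_\alpha\kappa)$ and $\sin(2\rho h_\alpha\kappa)$. We use a form of RPE whose schedule does not depend on the frequency, so that the same experiments serve all qubits.

\begin{lemma}\label{lem:rpe}
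Let $|\omega|\le1/\kappa_0$ and $\kappa_k=2^k\kappa_0$ for $0\le k\le K$. Suppose that independent experiments of duration $\kappa_k$ give $\pm1$ outcomes with mean within $1/4$ of $\cos(\omega\kappa_k)$ or, at our choice, of $\sin(\omega\kappa_k)$. Then a fixed schedule of total duration $\mathcal O(\kappa_K)$ estimates $\omega$ with RMSE $\mathcal O(1/\kappa_K)$. If the condition on the means holds only for $\kappa_k\le\kappa_*$, the same estimator has RMSE $\mathcal O(1/\kappa_K+1/\kappa_*)$.
\end{lemma}

\subsection{Coefficient Recovery and Resource Count}

Apply Lemma~\ref{lem:rpe} to each $\omega=2\rho h_\alpha$, with $\kappa_0\asymp1/\rho$ and with $\kappa_K$ a sufficiently large constant multiple of $1/(\rho\epsilon)$, up to rounding. Converting from $h$ to $g$ gives RMSE at most $\epsilon$ for each order-$l$ coefficient. The total time is $\mathcal O(1/(\rho\epsilon))$, and Lemma~\ref{lem:step} requires only polynomially many evolutions.

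Before each evolution the modes are in a mixture of the coherent states $\ket{\beta_s}$. The photon number of a coherent state is Poisson distributed, so
\[
\E\bra{\beta_s}\hat n^d\ket{\beta_s}\lesssim\E|\beta_s|^2+\E|\beta_s|^{2d}\le c_0n+(c_0n)^d .
\]
For small $c_0$, this gives $\langle\hat n^d\rangle\le n^d$ at every query, and \eqref{eq:budget} follows. The two values of $\rho$ in Proposition~\ref{prop:design} now prove part 1 and the upper bound in part 3. Part 4 is proved in Appendix~\ref{app:spam}.

\section{Limits on Statistical Efficiency}

\begin{proposition}\label{prop:lower}
Let $n\ge N$. Suppose that a protocol with time $T$ and photon budget $n$ estimates each order-$l$ coefficient of every Hamiltonian \eqref{eq:H} with RMSE at most $\epsilon$.
\begin{enumerate}
\item[(a)] Whether or not the protocol is forward, $\epsilon\,(1+\sqrt N\,T/u^l)\gtrsim1$.
\item[(b)] If the protocol is forward and $2l\le d$, then $\epsilon\,(1+T/u^l)\gtrsim1$.
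\end{enumerate}
\end{proposition}

For small $\epsilon_d$, this gives part 2 and the lower bound in part 3 of Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:lower}.

The mechanism behind (b) is easiest to see for $l=1$. Sensitivity to the linear terms comes from the time integral of the position $x$. Unknown quadratic terms effectively record the time integral of $xx^{\mathsf T}$, so branches of the experiment interfere only if they nearly agree on this matrix. When all durations are nonnegative, the Cauchy--Schwarz inequality then confines the first integral to an ellipsoid. The volume radius of this ellipsoid is $\sqrt N$ times smaller than that of the ball allowed by the photon budget.

\section{Learning First-Quantized Hamiltonians}

We prove Theorem~\ref{thm:first} by adjusting the constructions of Appendices~\ref{app:design} and~\ref{app:lower}, whose notation we use here.

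For one mode, $\frac12(e^{t\hat x}e^{t'\hat p}+e^{t'\hat p}e^{t\hat x})=e^{t\hat x+t'\hat p}\cos(tt'/2)$. As formal power series in $t\in\R^m$, it follows that
\[
\sum_\alpha\bra\beta\hat O_\alpha\ket\beta\frac{t^\alpha}{\alpha!}=e^{\sqrt2\langle t,\xi\rangle+F(t)},\qquad
F(t)=\sum_{\zeta=1}^N\Big[\frac{t_\zeta^2+t_{N+\zeta}^2}4+\log\cos\frac{t_\zeta t_{N+\zeta}}2\Big].
\]
The series $F$ starts in degree two. Each of its coefficient tensors is a direct sum of $N$ copies of a fixed tensor, so those of order at most $d$ have flattening norm $\mathcal O(1)$. The corresponding tensors of $F(t/(\gamma r_\nu))$ have norm $\mathcal O(\gamma^{-2})=\mathcal O(N/n)$. This is at most $c_1/2$ when $n_d$ is large.

Lemma~\ref{lem:cum} therefore allows us to subtract $F(t/(\gamma r_\nu))$ from the cumulant series of the vector $X$ used at radius $r_\nu$. We then set $\xi_s=\gamma r_\nu X/\sqrt2$. The factor $e^{F(t)}$ cancels, and Proposition~\ref{prop:design} holds with $\bra{\beta_s}\hat O_\alpha\ket{\beta_s}$ in place of $\xi_s^\alpha$. Thus \eqref{eq:Es} holds with $G_\alpha$ in place of $h_\alpha$. The analysis of the protocol and its robustness is unchanged.

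For the lower bounds, use the families of Appendix~\ref{app:lower} without normal ordering. For $N<d$, take $\Phi(x)=x_1^l$. For $N\ge d$, part (a) is unchanged. In part (b), take $Y=\Phi\Phi^{\mathsf T}$ and let $\Lambda$ be symmetrization of a matrix. Equation~\eqref{eq:Sigma} then holds with $\Delta=\Lambda(z_0)$, which obeys the same norm bound. Each $G_\alpha$ is a sum of $\mathcal O(1)$ parameters, and each $a_i$ is itself a coefficient of order $l$, so the rest of the proof applies. \qed

\section{Examples}

\subsection{Quadratic Networks}
For $d=2$, the couplings and squeezing terms take time $\Theta(N^{3/2}/(n\epsilon))$. The $N$ linear drives take $\Theta(N/(\sqrt n\,\epsilon))$, so they dominate the cost although they are far fewer. With time reversal, the drives take $\Theta(\sqrt{N/n}/\epsilon)$.

\subsection{Quartic Networks}
For $d=4$, the class contains Kerr and Bose--Hubbard models together with all other quartic couplings. Equation~\eqref{eq:total} has three regimes:
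\[
\epsilon T\asymp\begin{cases}N^{7/2}/n^2,&N\le n\le N^{3/2},\\ N^2/n,&N^{3/2}\le n\le N^2,\\ N/\sqrt n,&n\ge N^2.\end{cases}
\]
The bottlenecks are the quartic, quadratic and linear terms, respectively.

\section{Conclusion}

We determined the evolution time needed to learn a generic finite-order CV Hamiltonian, for each order of coefficient and with or without time reversal, whenever there is at least one photon per mode. We have not determined the optimum for $n<N$. It also remains open whether the optimal time can be reached with few ancilla qubits, or with a step size independent of $\epsilon$.

\appendix

\section{Derivation of the Probe Design}\label{app:design}

\subsection{Prescribing Cumulants}

Let $A$ be a tensor of order $r\ge2$ on $\R^m$. Splitting its indices into two nonempty groups turns it into a matrix, called a flattening. The \emph{flattening norm} $\|A\|$ is the largest operator norm of these matrices. It is at most the Frobenius norm $\|A\|_F$, and the identity matrix has $\|I\|=1$.

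\begin{lemma}\label{lem:net}
Take a connected multigraph without loops on at least two vertices. Let each vertex $v$ carry a tensor $A_v$ with one free index and one index for each incident edge. The tensor obtained by contracting along all edges has flattening norm at most $\prod_v\|A_v\|$.
\end{lemma}

\begin{proof}
A flattening divides the vertices into a nonempty set $J$, whose free indices are inputs, and its nonempty complement $J^c$, whose free indices are outputs. List the vertices of $J$ first, by decreasing graph distance from $J^c$. Then list those of $J^c$, by increasing distance from $J$. Direct each edge from its earlier to its later endpoint.

A vertex in $J$ has an input, namely its free index. It also has an outgoing edge, to a neighbor closer to $J^c$. Likewise, a vertex in $J^c$ has an output and an incoming edge. Each $A_v$ thus acts from a nonempty group of indices to a nonempty group, with operator norm at most $\|A_v\|$. The chosen flattening is the composition of these maps in the listed order, each tensored with an identity, up to permutations of tensor factors.
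\end{proof}

Write $\equiv$ for equality of formal power series in $t\in\R^m$ through degree $d$. The expression $\E e^{\langle t,X\rangle}$ denotes the formal moment series of $X$.

\begin{lemma}\label{lem:cum}
There is $c_1\in(0,1]$, independent of $m$, with the following property. Let $S_1\in\R^m$, and for $2\le r\le d$ let $S_r$ be a symmetric tensor of order $r$ with $\|S_r\|\le c_1$. Then some polynomial $X$ in a standard Gaussian vector $\Gamma\in\R^m$ satisfies
\[
\log\E e^{\langle t,X\rangle}\equiv\frac{|t|^2}2+\sum_{r=1}^d\frac{\langle S_r,t^{\otimes r}\rangle}{r!}.
\]
If the entries of $S_1$ lie in $[-1,1]$, then $\E|X|^{2d}\lesssim m^d$.
\end{lemma}

\begin{proof}
For symmetric tensors $A=(A_2,\dots,A_d)$, define
\[
X_i=(S_1)_i+\Gamma_i+\sum_{k=2}^d\ \sum_{i_2,\dots,i_k}(A_k)_{i\,i_2\dots i_k}\,{:}\Gamma_{i_2}\cdots\Gamma_{i_k}{:}\,,
\]
where the colons denote Wick products. The mean of $X$ is $S_1$.

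We use the diagram formula \cite[Ch.~7]{PT}. It states that the joint cumulant of $r\ge2$ Wick products is a sum over perfect matchings of their Gaussian factors. The allowed matchings pair no two factors of the same product, and connect all $r$ products. Each contributes the product of the covariances of its pairs. Hence, for $2\le r\le d$, the $r$-th cumulant tensor of $X$ is a sum of $\mathcal O(1)$ networks as in Lemma~\ref{lem:net}. Each network has $r$ vertices, and each vertex carries $I$ or some $A_k$.

A vertex carrying $I$ has exactly one edge. A connected network with only such vertices must have $r=2$, and it equals $I$. A connected network with exactly one vertex $A_k$ is a star centered there, so $k=r$. There are $r\cdot(r-1)!$ such stars, and each equals $A_r$. The $r$-th cumulant tensor is therefore
\[
\mathbf 1_{r=2}\,I+r!\,A_r+Q_r(A),
\]
where $Q_r(A)$ collects the networks with at least two vertices of type $A$. It is symmetric, because the other terms and the cumulant are.

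Give tuples of tensors the maximum of their flattening norms. We have $Q(0)=0$. Replacing one vertex at a time and using Lemma~\ref{lem:net} gives a constant $c\ge1$ such that
\[
\|Q(A)-Q(A')\|\le c\,a\,\|A-A'\|\qquad\text{whenever }\|A\|,\|A'\|\le a\le1 .
\]
Take $a=1/(2c)$ and $c_1=a/2$. The map $A\mapsto\big((S_r-Q_r(A))/r!\big)_{r}$ is then a contraction of the ball of radius $a$ into itself. Its fixed point gives the required cumulants.

Finally, $\E X_i^2=(S_1)_i^2+1+(S_2)_{ii}\le3$. On Gaussian polynomials of bounded degree, the $L^{2d}$ and $L^2$ norms are equivalent, with constants independent of the dimension \cite[Ch.~5]{Janson}. Thus $\E|X|^{2d}\le m^{d-1}\sum_i\E X_i^{2d}\lesssim m^d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:design}}

Given $s$, let $y_s$ be the symmetric tensor of order $l$ whose entry at a tuple with multiplicities $\alpha$ is $s_\alpha$. Put
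\[
P_s(t)=\frac{\langle y_s,t^{\otimes l}\rangle}{l!}=\sum_{|\alpha|=l}s_\alpha\frac{t^\alpha}{\alpha!}.
\]

\paragraph{Step 1: Typical sign vectors.}
Always $\|y_s\|_F=m^{l/2}$. For $l=1$, let $\mathcal S$ contain all sign vectors. For $l\ge2$, fix a flattening and unit vectors $v,v'$ on its two sides. Then $\langle y_s,v\otimes v'\rangle=\sum_\alpha s_\alpha f_\alpha$, where each $f_\alpha$ sums at most $l!$ entries of $v\otimes v'$ and each entry is used once. So $\sum_\alpha f_\alpha^2\le l!$. For uniform $s$, Hoeffding's inequality bounds the probability that the absolute value exceeds $x$ by $2e^{-x^2/(2\,l!)}$.

Each of the two spheres has a $1/4$-net with at most $9^{m^{l-1}}$ points, and the operator norm is at most twice the maximum over the nets \cite[Ch.~4]{Ver}. A union bound gives
\begin{equation}\label{eq:typical}
\|y_s\|\lesssim m^{(l-1)/2}
\end{equation}
outside a fraction $10^{-4}$ of the sign vectors. Let $\mathcal S$ be the set where this bound holds.

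\paragraph{Step 2: Moments that are affine in $s$.}
For a small constant $c$, put $\lambda=c\,m^{-l/2}$ if $2l\le d$, and $\lambda=c\,m^{-(l-1)/2}$ if $2l>d$. We claim that for $s\in\mathcal S$ and $|w|\le1$, Lemma~\ref{lem:cum} provides $X_{s,w}$ with
\begin{equation}\label{eq:affine}
\E e^{\langle t,X_{s,w}\rangle}\equiv e^{|t|^2/2}\big(1+w\lambda P_s(t)\big).
\end{equation}
The tensors $S_r$ that we need are those of
\[
\log(1+w\lambda P_s)\equiv\sum_{1\le k\le d/l}\frac{(-1)^{k-1}}k(w\lambda P_s)^k .
\]
If $2l>d$, then $l\ge2$ and only $k=1$ occurs. The sole tensor is $S_l=w\lambda y_s$, and \eqref{eq:typical} bounds its norm. If $2l\le d$, then $S_{kl}$ is a bounded multiple of the symmetrization of $(w\lambda y_s)^{\otimes k}$, so $\|S_{kl}\|_F\lesssim c^k$. In both cases a small $c$ gives $\|S_r\|\le c_1/2$ for $r\ge2$, and entries of $S_1$ in $[-1,1]$. This proves the claim.

\paragraph{Step 3: Isolating order $l$.}
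Let $r_\nu=\nu+1$ for $0\le\nu\le d$. The Vandermonde matrix is invertible, so there are weights $w_\nu\in[-1,1]$ and a constant $c_2$ with
\[
\frac1{d+1}\sum_\nu w_\nu r_\nu^k=c_2\,\mathbf 1_{k=l}\qquad(0\le k\le d).
\]
The seed is $(\Gamma,\nu)$, with $\nu$ uniform and independent of $\Gamma$. Set $\xi_s=\gamma r_\nu X_{s,w_\nu}$, where $\gamma=c_3\sqrt{n/N}$. The moment bound in Lemma~\ref{lem:cum} gives $\E|\xi_s|^{2d}\le(c_0n)^d$ for small $c_3$.

Averaging over $\nu$ removes every homogeneous part of $w_\nu e^{|t|^2/2}P_s(t)$, evaluated at $\gamma r_\nu t$, of degree at most $d$ other than $l$. Hence \eqref{eq:affine} gives
\[
\E e^{\langle t,\xi_s\rangle}\equiv\frac1{d+1}\sum_\nu e^{\gamma^2r_\nu^2|t|^2/2}+c_2\gamma^l\lambda P_s(t).
\]
This is \eqref{eq:design} with $\rho=c_2\gamma^l\lambda\asymp1/W_l$.

\paragraph{Step 4: Signed weights.}
Now take $\lambda=c\,m^{-(l-1)/2}$ for every $l$. For $s\in\mathcal S$, Lemma~\ref{lem:cum} gives $X_s$ with cumulant series $|t|^2/2+\lambda P_s(t)$ through degree $d$. For $l\ge2$ this uses \eqref{eq:typical}, which gives $\|\lambda y_s\|\le c_1/2$. For $l=1$ it only needs $\lambda\le1$.

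Draw $\nu$ with probability proportional to $|w_\nu|$, and set $\chi=\operatorname{sign}w_\nu$ and $\xi_s=\gamma r_\nu X_s$. Through degree $d$, the series $\E[\chi e^{\langle t,\xi_s\rangle}]$ is a positive constant times $\gamma^l$ times the degree-$l$ part of $e^{|t|^2/2+\lambda P_s(t)}$. That part is $\lambda P_s(t)$ plus a polynomial independent of $s$. Thus $\rho\asymp\gamma^l\lambda\asymp\sqrt N/u^l$, and the moment bound holds as before. \qed

\section{Error Propagation Analysis}\label{app:error}

\subsection{Proof of Lemma~\ref{lem:step}}

For later use, we allow step $j$ to use the displacement $\tilde\beta_{s,j}=\beta_s+\delta_j(\beta_s)$ in both $\hat U$ and $\hat U^\dagger$. Here $\delta_j$ is any measurable function with $|\delta_j|\le\eta\le1$. The lemma is the case $\eta=0$.

Coherent states are Schwartz functions, so they lie in the domain of $\hat H$. There are $\mathcal O(N^d)$ terms in $\hat H$, and each maps $\ket\beta$ to a vector of norm $\mathcal O((1+|\beta|)^d)$. Using also \eqref{eq:C} and \eqref{eq:design}, we can choose $V\lesssim N^dn^{d/2}$ such that, for $s\in\mathcal S$,
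\[
\E\big\|\hat H\ket{\tilde\beta_{s,j}}\big\|^2\le V^2,\qquad \big|\E[\chi\,C(\tilde\beta_{s,j})]-E_s\big|\le V\eta .
\]
Let $\tau=\kappa/L$ and $a_{s,j}=\E\bra{\tilde\beta_{s,j}}e^{-i\chi\hat H\tau}\ket{\tilde\beta_{s,j}}$. We apply $|e^{-ix}-1+ix|\le x^2/2$ twice: once through the spectral theorem, and once to the number $x=\tau\E[\chi C(\tilde\beta_{s,j})]$. This gives $|a_{s,j}-e^{-i\tau E_s}|\le\tau^2V^2+\tau V\eta$. Since $|a_{s,j}|\le1$,
\begin{equation}\label{eq:amp}
\Big|\prod_{j=1}^La_{s,j}-e^{-i\kappa E_s}\Big|\le\frac{\kappa^2V^2}L+\kappa V\eta\qquad(s\in\mathcal S).
\end{equation}

Purify the input of the qubits as $\sum_z\ket z\ket{\psi_z}$, and keep the $L$ discarded copies of the modes. For a fixed mask and fixed seeds, the output is a unit vector $\Psi$. Define $E_s$ for all $s$ by the right side of \eqref{eq:Es}, and compare $\Psi$ with
\[
\Psi'=\sum_ze^{-i\kappa E_{\sigma z}}\ket z\ket{\psi_z}\ket{\mathrm{vac}}^{\otimes L}.
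\]
Up to a global phase, $\Psi'$ purifies the ideal output. The seeds are independent, so averaging $\langle\Psi'|\Psi\rangle$ over them gives $\sum_z\|\psi_z\|^2e^{i\kappa E_{\sigma z}}\prod_ja_{\sigma z,j}$. For each $z$, the event $\sigma z\notin\mathcal S$ has probability at most $10^{-4}$. By \eqref{eq:amp},
\begin{equation}\label{eq:dist}
\E\|\Psi-\Psi'\|^2\le\frac{2\kappa^2V^2}L+2\kappa V\eta+4\cdot10^{-4}.
\end{equation}
If $L\ge10^4\kappa^2V^2$ and $\kappa V\eta\le10^{-4}$, the right side is less than $0.03^2$. Trace distance is convex, is at most $\|\Psi-\Psi'\|$, and does not increase under partial trace. The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:rpe}}

At stage $k$, run $c\,(K-k+1)$ experiments of each type, for a large integer $c$. The total duration is $\mathcal O(\sum_k(K-k+1)\kappa_k)=\mathcal O(\kappa_K)$. Combine the two empirical means into a complex number $f_k$, and call stage $k$ good if $|f_k-e^{i\omega\kappa_k}|\le1/2$. Since $\sqrt2\,(1/4+1/10)<1/2$, Hoeffding's inequality shows that stage $k$ is bad with probability at most $8^{-(K-k+1)}$. At a good stage, $\arg f_k$ is within $\pi/6$ of $\omega\kappa_k$ modulo $2\pi$.

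Put $\omega_{-1}=0$. Let $\omega_k$ be a solution of $\omega_k\kappa_k=\arg f_k\pmod{2\pi}$ closest to $\omega_{k-1}$, with $\arg0=0$, and output $\omega_K$. Always $|\omega_k-\omega_{k-1}|\le\pi/\kappa_k$.

Suppose that $|\omega_{k-1}-\omega|\le\pi/(3\kappa_k)$, as is true for $k=0$, and that stage $k$ is good. Some solution lies within $\pi/(6\kappa_k)$ of $\omega$. It is within $\pi/(2\kappa_k)$ of $\omega_{k-1}$, so it is $\omega_k$, and the hypothesis passes to $k+1$. If the first bad stage is $k$, the final error is therefore at most $\pi/(3\kappa_k)+2\pi/\kappa_k\le8/\kappa_k$. Consequently
\[
\E|\omega_K-\omega|^2\le\kappa_K^{-2}\Big(1+64\sum_{k=0}^K4^{K-k}\,8^{-(K-k+1)}\Big)\lesssim\kappa_K^{-2}.
\]
For the last claim, let $K'\le K$ be the last stage with $\kappa_{K'}\le\kappa_*$. The same calculation gives RMSE $\mathcal O(1/\kappa_{K'})$ for $\omega_{K'}$, and the later stages move the estimate by at most $\pi/\kappa_{K'}$. Either $K'=K$ or $\kappa_{K'}>\kappa_*/2$. If no such stage exists, the error is at most $8/\kappa_0\le8/\kappa_*$. \qed

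\section{Robustness under SPAM Errors}\label{app:spam}

Our model for the qubits is as follows. Their initial state is independent of the mask and seeds, and each one-qubit marginal is within trace distance $1/25$ of $\ket+$. The reported outcome of each qubit is within total variation distance $1/25$ of the ideal outcome, on every state. Errors may be arbitrarily correlated between qubits, and are independent between experiments. The vacuum resets are exact.

Lemma~\ref{lem:step} holds for every input state, and the ideal operation in it is a product over qubits. The mean of each $\pm1$ outcome is therefore off by at most $2\,(0.04+0.04+0.03)<1/4$. Lemma~\ref{lem:rpe} applies unchanged, so the guarantee holds for arbitrarily small $\epsilon$.

For displacement errors we use the model of \cite{HZL}, in which $\beta$ is replaced by $\beta+\delta\beta$ both in the displacement and in its inverse. The error may vary between steps and may depend on $\beta$, subject to $|\delta\beta|\le\eta$. By \eqref{eq:dist}, the bound on the means still holds for $\kappa\le\kappa_*=10^{-4}/(V\eta)$. The last claim of Lemma~\ref{lem:rpe} then adds $\mathcal O(V\eta/\rho)=\mathcal O(W_lN^dn^{d/2}\eta)$ to the RMSE. This proves part 4 of Theorem~\ref{thm:main}. \qed

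\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{An Uncertainty Relation for the Coefficients}

The hard instances are polynomials in the position operators alone:
\[
\hat H_{a,a'}=\langle a,\Phi(\hat x)\rangle+\langle a',Y(\hat x)\rangle,\qquad a\in\R^M,\quad a'\in\R^{M'}.
\]
They are self-adjoint multiplication operators. The vector $a$ is to be estimated, and $a'$ is a nuisance parameter, which may be absent. In every family below, $\hat H_{a,a'}$ lies in the model class whenever all entries of $a$ and $a'$ lie in $[-c_4,c_4]$, for a small constant $c_4$. We may assume $T>0$.

\begin{lemma}\label{lem:unc}
Let $n\ge N$. Suppose that a protocol with time $T$ and photon budget $n$ estimates each $a_i$ with RMSE at most $\epsilon$ throughout this family. Then there are jointly distributed random variables $v_0\in\R^M$, $z_0\in\R^{M'}$ and $(\tau_j,x_j)\in\R\times\R^N$ with the following properties.
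\begin{enumerate}
\item[(i)] The entries of $(v_0,z_0)$ are independent and centered, with fourth moments $\mathcal O(1)$.
\item[(ii)] $\E\sum_j|\tau_j||x_j|^k\lesssim Tn^{k/2}$ for $0\le k\le d$. If the protocol is forward, then $\tau_j\ge0$.
\item[(iii)] Put $v=v_0-\sum_j\tau_j\Phi(x_j)$ and $z=z_0-\sum_j\tau_jY(x_j)$. For every measurable family of norms $\|\cdot\|_z$ on $\R^M$, with unit balls $\mathcal B_z$ containing the Euclidean unit ball,
\begin{equation}\label{eq:unc}
\epsilon\cdot\E\|v\|_z\cdot\E\big[\vol(\mathcal B_z)^{1/M}\big]\gtrsim1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Store $(a,a')$ in an extra register $L^2(\R^{M+M'})$. Give each coordinate the same smooth, real, even wave function of norm one, supported in $[-c_4,c_4]$. Purify the initial state and run the protocol controlled on this register. On the other registers, this reproduces the protocol with $(a,a')$ drawn from the corresponding prior.

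Consider the momentum conjugate to $(a,a')$. Its initial law satisfies (i), and the known unitaries do not change its law. The momentum, $\hat\tau_j$ and $\hat x$ commute, so they have a joint law just before query $j$. That query multiplies the wave function by $\exp(-i\tau\langle a,\Phi(x)\rangle-i\tau\langle a',Y(x)\rangle)$. It thus translates the momentum by $-\tau(\Phi(x),Y(x))$.

Now define a classical process. Draw $(v_0,z_0)$ from the initial law. At step $j$, draw $(\tau_j,x_j)$ from the joint law above, conditioned on the current value of the momentum, and apply the translation. By induction, the momentum has the correct law at each step, and so does each pair $(\tau_j,x_j)$. In particular, $(v,z)$ has the law of the final momentum.

For (ii), note that $0\le|\hat x|^2\le2\hat n+N$, and that $|\hat x|^2$ changes the photon number by at most two. In the decomposition by photon number, $|\hat x|^{2d}$ therefore has $\mathcal O(1)$ nonzero blocks in row $k$, each of norm $\mathcal O((k+N)^d)$. This gives $\langle|\hat x|^{2d}\rangle\lesssim\langle(\hat n+N)^d\rangle$ on vectors with finitely many photons, and on all vectors by Fatou's lemma. Since $n\ge N$, \eqref{eq:budget} yields $\E\sum_j|\tau_j||x_j|^{2d}\lesssim Tn^d$ and $\E\sum_j|\tau_j|\le T$. H\"older's inequality gives (ii).

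For (iii), we use the entropic uncertainty relation \cite{BBM}. It states that, for a unit vector $\psi\in L^2(\R^M)$ with unitary Fourier transform $\hat\psi$, the differential entropies of $|\psi|^2$ and $|\hat\psi|^2$ sum to at least $M\log(\pi e)$. By Gibbs' inequality, all bounded probability densities $f,f'$ then satisfy
\begin{equation}\label{eq:bbm}
\int|\psi|^2\log\frac1f+\int|\hat\psi|^2\log\frac1{f'}\ge M\log(\pi e).
\end{equation}
Clip and round the estimate so that it takes finitely many values and has RMSE at most $2\epsilon$. Dilate the final measurement to a projective one, and refine it to an orthonormal basis indexed by $k$. Let $\tilde a_k$ be the estimate for outcome $k$. Let $\Psi_k(a,z)$ be the $k$-th component of the final state after a Fourier transform in $a'$.

We may assume that both expectations in \eqref{eq:unc} are finite. Put $D=\E\|v\|_z$. Apply \eqref{eq:bbm} to the normalization of $\Psi_k(\cdot,z)$, taking for $f$ the Gaussian density with mean $\tilde a_k$ and covariance $\epsilon^2I$, and
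\[
f'(v)=\frac{(M/D)^M}{M!\,\vol(\mathcal B_z)}\,e^{-M\|v\|_z/D}.
\]
Average over $(k,z)$ with weights $\|\Psi_k(\cdot,z)\|^2$. Using $\E|a-\tilde a_k|^2\le4M\epsilon^2$ and $M!\le M^M$, we obtain
\[
\frac M2\log(2\pi\epsilon^2)+3M+M\log D+\E\log\vol(\mathcal B_z)\ge M\log(\pi e).
\]
Divide by $M$ and apply Jensen's inequality to get \eqref{eq:unc}.
\end{proof}

\subsection{The Hard Families}

Suppose first that $N<d$. Take $M=1$, no nuisance parameter, and let $\Phi(\hat x)$ be the normal-ordered power ${:}\hat x_1^l{:}$. This is a polynomial of degree $l$ in $\hat x_1$, and the coefficient of $(\hat b_1^\dagger)^l$ in the Hamiltonian is $2^{-l/2}a$. With the absolute value as norm, Lemma~\ref{lem:unc} gives $\epsilon(1+Tn^{l/2})\gtrsim1$. As $N$ is bounded, this proves both parts of Proposition~\ref{prop:lower}.

From now on $N\ge d$. Choose $l$ disjoint blocks of $N'=\lfloor N/l\rfloor$ modes, with position vectors $x^{(1)},\dots,x^{(l)}$, and set
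\[
\Phi(x)=x^{(1)}\otimes\dots\otimes x^{(l)},\qquad M=(N')^l\asymp N^l .
\]
Then $|\Phi(x)|\le|x|^l$ and $M\le n^l$. The coefficient of $\hat b_{i_1}^\dagger\cdots\hat b_{i_l}^\dagger$, with one mode from each block, is $2^{-l/2}a_{i_1\dots i_l}$. A protocol as in Proposition~\ref{prop:lower} thus estimates each $a_i$ with RMSE $\mathcal O(\epsilon)$. Let $\mathcal B$ be the Euclidean unit ball of $\R^M$, so that $\vol(\mathcal B)^{1/M}\asymp M^{-1/2}$.

\subsection{Arbitrary Protocols: Proof of Part (a)}

Use no nuisance parameter, and take the norm with unit ball
\[
\mathcal K=Tn^{l/2}\operatorname{conv}\{\Phi(x):|x|\le1\}+\sqrt M\,\mathcal B .
\]
This set is symmetric, since negating one block negates $\Phi$. By (i) and (ii),
\[
\E\|v\|_{\mathcal K}\le\frac{\E|v_0|}{\sqrt M}+\frac{\E\sum_j|\tau_j||x_j|^l}{Tn^{l/2}}\lesssim1 .
\]
Let $\Gamma\in\R^M$ and $\Gamma'\in\R^N$ be standard Gaussian vectors. On the unit ball, $|\Phi(x)-\Phi(x')|\le l|x-x'|$, so the process $\langle\Gamma,\Phi(x)\rangle$ has increments no larger in $L^2$ than those of $l\langle\Gamma',x\rangle$. By the Sudakov--Fernique inequality \cite[Ch.~7]{Ver}, its expected supremum is at most $l\,\E|\Gamma'|\le l\sqrt N$.

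Urysohn's inequality \cite[Ch.~1]{Pisier} states that $(\vol\mathcal K/\vol\mathcal B)^{1/M}\le\E\sup_{y\in\mathcal K}\langle\Gamma,y\rangle/\E|\Gamma|$. Hence
\[
\vol(\mathcal K)^{1/M}\lesssim\frac{Tn^{l/2}\sqrt N+M}M\asymp1+\frac{\sqrt N\,T}{u^l}.
\]
Together with \eqref{eq:unc}, this proves (a). \qed

\subsection{Forward Protocols: Proof of Part (b)}

Let $2l\le d$. For each nonempty $R\subseteq\{1,\dots,l\}$, define the matrix
\[
Y_R(x)=\bigotimes_{r\in R}\Big(x^{(r)}x^{(r)\mathsf T}-\tfrac12I\Big),
\]
and let $Y$ list the entries of all these matrices, with repetitions. Since ${:}\hat x_i\hat x_j{:}=\hat x_i\hat x_j-\frac12\delta_{ij}$, each entry is a normal-ordered monomial of order $2|R|\le d$. Each $g_{\mathbf p,\mathbf q}$ receives bounded contributions from $\mathcal O(1)$ parameters, so the family lies in the model class for small $c_4$. The entries of $Y$ have even degree in each block, so they do not affect the coefficients that encode $a$.

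For a tuple of matrices $z=(z_R)_R$, let $\Lambda(z)$ be the symmetric part of the $M\times M$ matrix $\sum_R2^{|R|-l}z_R\otimes I_{R^c}$, with the tensor factors in block order. Expanding the product $\Phi\Phi^{\mathsf T}=\bigotimes_r\big[(x^{(r)}x^{(r)\mathsf T}-\frac12I)+\frac12I\big]$ gives
\[
\Lambda(Y(x))=\Phi(x)\Phi(x)^{\mathsf T}-2^{-l}I .
\]
With the variables of Lemma~\ref{lem:unc}, put
\[
\tau=\sum_j\tau_j,\qquad y=\sum_j\tau_j\Phi(x_j),\qquad \Sigma=\sum_j\tau_j\Phi(x_j)\Phi(x_j)^{\mathsf T}.
\]
Then $v=v_0-y$, and
\begin{equation}\label{eq:Sigma}
\Sigma=-\Lambda(z)+\Delta,\qquad\text{where }\Delta=\Lambda(z_0)+2^{-l}\tau I .
\end{equation}
Thus $z$ determines $\Sigma$ up to the error $\Delta$.

Set $\lambda=Tn^l/M+\sqrt M$, and note that $\lambda\ge T$. A $k\times k$ matrix with independent centered entries and bounded fourth moments has expected operator norm $\mathcal O(\sqrt k)$ \cite{Latala}. Applying this to each matrix in $z_0$, and using (ii), gives
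\begin{equation}\label{eq:noise}
\E\|\Delta\|\lesssim\sqrt M+T\lesssim\lambda,\qquad \E\tr\Sigma\lesssim Tn^l\le M\lambda .
\end{equation}
Let $A=|\Lambda(z)|+\lambda I$, where $|\cdot|$ is the matrix absolute value. This matrix depends only on $z$. We use the norm
\[
\|w\|_z^2=w^{\mathsf T}(TA+MI)^{-1}w .
\]

\paragraph{The expected norm.}
All $\tau_j$ are nonnegative, so the Cauchy--Schwarz inequality gives $yy^{\mathsf T}\preceq\tau\Sigma$. By \eqref{eq:Sigma}, $\Sigma\preceq(1+\|\Delta\|/\lambda)A$. Hence $y^{\mathsf T}A^{-1}y\le\tau(1+\|\Delta\|/\lambda)$. A second use of Cauchy--Schwarz, which requires no independence, gives
\[
\E\|v\|_z\le\frac{\E|v_0|}{\sqrt M}+\Big(\frac{\E\tau}T\Big)^{1/2}\Big(1+\frac{\E\|\Delta\|}\lambda\Big)^{1/2}\lesssim1 .
\]

\paragraph{The volume.}
Since $\Sigma\succeq0$, we have $\tr|\Lambda(z)|\le\tr\Sigma+M\|\Delta\|$. So $\E\tr A\lesssim M\lambda$ by \eqref{eq:noise}. The unit ball has volume $\vol(\mathcal B)\det(TA+MI)^{1/2}$. The inequality of arithmetic and geometric means, followed by Jensen's inequality, gives
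\[
\E\big[\vol(\mathcal B_z)^{1/M}\big]\lesssim\Big(\frac{T\lambda+M}M\Big)^{1/2}
=\Big(\frac{T^2n^l}{M^2}+\frac T{\sqrt M}+1\Big)^{1/2}\le1+\frac{Tn^{l/2}}M .
\]
The last step uses $M\le n^l$. Finally, $M/n^{l/2}\asymp u^l$, so \eqref{eq:unc} gives $\epsilon(1+T/u^l)\gtrsim1$. This proves (b), and completes the proofs of Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}. \qed

\end{document}
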